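\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\tr}{tr}

\title{On the critical growth of the penalty parameter\\ in ensemble Kalman inversion with feasible particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ensemble Kalman inversion (EKI) evaluates the forward model at each of its particles. If the model is only meaningful on a convex feasible set, it is natural to apply a $\log$-barrier to every particle and to let the penalty parameter $\tau_t$ increase to infinity. We determine how fast it may increase. For linear and weakly nonlinear forward models, the particles converge to the constrained minimiser for all problems and all non-degenerate initial ensembles if and only if $\int^\infty \dd t/(t\tau_t)=\infty$. Thus logarithmic growth is safe, whereas every power law can fail. Failure already occurs on a disc, for open sets of initial ensembles, and the particles then converge to a boundary point which is not stationary. For a constant parameter $\tau$, the worst-case time needed to reach a fixed accuracy is exponential in $\tau$.
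\end{abstract}

\section{Introduction}
The parameters of a mathematical model usually have to be inferred from indirect observations, and in many applications they are known to satisfy constraints. The ensemble Kalman inversion (EKI) \cite{ILS,SS} performs this inference with a system of interacting particles and needs no derivatives of the model. Its estimate is the ensemble mean, but the model is run at the particles. If infeasible parameters cannot be simulated, all particles therefore have to respect the constraints.

Hanu and Weissmann \cite{HW} incorporate convex inequality constraints through a covariance-preconditioned $\log$-barrier. They prove convergence when the barrier is evaluated at the ensemble mean and the penalty parameter $\tau$ is fixed. They also suggest two modifications, which they do not analyse. The first evaluates the barrier at each particle, so that the whole ensemble is feasible. The second lets $\tau$ increase in time, which removes the bias of the barrier. In their experiments with the mean-based system, the choice $\tau_t=1+t$ performs well.

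We ask whether the two modifications can be combined: \emph{how fast may $\tau_t$ grow when the barrier acts on every particle?} The answer is that it may grow essentially only logarithmically. The barrier flattens the ensemble into a hyperplane, which has to turn in order to follow a curved boundary. Turning consumes ensemble volume, and it turns out that a distance of order $1/\tau$ is all that can be covered per unit of $\log t$.

\subsection{Literature overview}
The continuous-time formulation of EKI goes back to \cite{SS}, and Tikhonov regularisation was added in \cite{CST}. For the gradient flow structure we refer to \cite{GHLS}, and for nonlinear forward models to \cite{W22}.

Constraints have been imposed within the Kalman update \cite{Albers,HV} and by exterior penalties \cite{CTV}. In \cite{CSW}, a barrier for box constraints acts on each particle, and convergence is proved for linear models. There the penalty parameter is fixed, the barrier is not preconditioned, and the covariance is inflated additively, so that the subspace property is lost. The closest works are \cite{HW} and the recent paper \cite{W26} on non-smooth convex regularisers. Both write down a particle-wise system and then analyse its mean-based counterpart, in which the additional force does not act on the covariance. In \cite{W26}, control of the covariance is named as the obstacle in the particle-wise case. To our knowledge, neither convergence nor failure has been established for the particle-wise system of \cite{HW}.

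Convergence to non-optimal points is known for other methods with a degenerating metric, such as affine scaling in semidefinite programming \cite{M,MV} and the Nelder--Mead method \cite{McK}. Our convergence proof borrows two classical ideas: the local metric of a barrier \cite{NN}, and the trace--determinant potentials of quasi-Newton theory \cite{BN}.

\subsection{Preliminaries}
We write $|v|_M^2=\langle v,Mv\rangle$ for a positive semi-definite matrix $M$. The operator norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$. Given a forward map $G:\R^d\to\R^n$ and data $y\in\R^n$, the Tikhonov regularised potential is
\[
\Phi(u)=\tfrac12|G(u)-y|^2+\tfrac12|u-u_{\rm pr}|_R^2 .
\]
Here $R$ is symmetric positive definite, $u_{\rm pr}\in\R^d$, and the noise covariance has been absorbed into $G$ and $y$. The ensemble size is $J>d$; smaller ensembles are covered by Remark~\ref{rem:sub}.

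\subsection{Inverse problem under constraints}
We minimise $\Phi$ over $\Omega=\{u\in\R^d: h_i(u)\le0,\ i=1,\dots,m\}$ under the following standing assumption.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(i)] The functions $h_i:\R^d\to\R$ are convex with locally Lipschitz gradients. The set $\Omega$ is bounded, and $\Omega^\circ=\{u:\max_ih_i(u)<0\}$ is non-empty.
\item[(ii)] The map $G$ has a locally Lipschitz derivative, and for all $u,v\in\Omega$,
\[
\big|\langle G(v)-G(u)-DG(u)(v-u),\,G(u)-y\rangle\big|\le\frac1{6J}|v-u|_R^2 .
\]
\end{enumerate}
\end{assumption}

The inequality in (ii) holds for every linear model, and for nonlinear models if the regularisation is strong enough. It is more restrictive than the strong convexity used in \cite{HW}. Indeed, expanding the squares gives
\begin{equation}\label{eq:convex}
\Phi(v)\ge\Phi(u)+\langle\nabla\Phi(u),v-u\rangle+\tfrac5{12}|v-u|_R^2,\qquad u,v\in\Omega .
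\end{equation}
Hence there is a unique constrained minimiser $u_*$, which is also the only KKT point. The barrier is $B(u)=-\sum_i\log(-h_i(u))$. Multiplying $h_i$ by a positive constant does not change $\nabla B$, so we assume $h_i\ge-1$ on $\Omega$. Then every summand of $B$ is non-negative.

\subsection{Our contribution}
A \emph{schedule} is a non-decreasing $C^1$ function $\tau:[0,\infty)\to[1,\infty)$. Our results are expressed through
\[
\Theta_t=\int_0^t\frac{\dd s}{(1+s)\tau_s}.
\]
\begin{itemize}
\item If $\tau_t\to\infty$ and $\Theta_\infty=\infty$, then all particles converge to $u_*$ (Theorem~\ref{thm:conv}). Neither covariance inflation nor strict complementarity is needed.
\item This condition is sharp. Let $\Theta_\infty<\infty$ and let $\Omega$ be an ellipsoid in dimension $d\ge2$. Near every boundary point with non-zero tangential gradient, an open set of initial ensembles stalls forever (Theorem~\ref{thm:stall}). This includes the schedule $\tau_t=1+t$.
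\item For constant $\tau$, the accuracy $O(\log\tau/\tau)$ is reached by time $e^{K\tau}$, while a fixed accuracy can require time $e^{c\tau}$ (Theorems~\ref{thm:conv} and~\ref{thm:stall}).
\item The failure needs no special preparation. If $\Theta_\infty<\infty$ and $\tau_t=o(\sqrt t)$, a concentrated ensemble started in the interior stops where it first runs obliquely into the boundary of the ellipsoid (Theorem~\ref{thm:impact}).
\end{itemize}
Section~\ref{sec:eki} introduces the particle system, and Section~\ref{sec:collapse} collects estimates on its collapse. Convergence is proved in Section~\ref{sec:conv} and failure in Section~\ref{sec:stall}. Section~\ref{sec:impact} treats concentrated ensembles and gives an example, and Section~\ref{sec:concl} concludes.

\section{Ensemble Kalman inversion with feasible particles}\label{sec:eki}
For particles $u^1,\dots,u^J$, let $\E$ denote the average over the particle index. We set
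\[
\bar u=\E u^j,\qquad e^j=u^j-\bar u,\qquad C=\E\, e^j(e^j)^\top,\qquad C^{u,G}=\E\, e^jG(u^j)^\top .
\]
An ensemble is \emph{admissible} if all particles lie in $\Omega^\circ$ and $C$ is invertible. Starting from an admissible ensemble, we study
\begin{equation}\label{eq:eki}
\frac{\dd u_t^j}{\dd t}=-C_t^{u,G}\big(G(u_t^j)-y\big)-C_tR(u_t^j-u_{\rm pr})+\frac1{\tau_t}C_t\sum_{i=1}^m\frac{\nabla h_i(u_t^j)}{h_i(u_t^j)},\qquad j=1,\dots,J.
\end{equation}
For constant $\tau$ and $u_{\rm pr}=0$, this is the system displayed after equation (2.13) of \cite{HW}. The theorems and experiments of \cite{HW} concern the system with $\bar u_t$ in place of $u^j_t$ in the last term, and our negative results do not apply to it.

\begin{remark}\label{rem:sub}
The form of \eqref{eq:eki} and Assumption~\ref{ass} are preserved by affine changes of variables. Moreover, the particles remain in the affine hull $\mathcal S$ of the initial ensemble, and in coordinates on $\mathcal S$ they solve a system of the same form with invertible covariance. For $J\le d$, our results therefore hold with $\Omega\cap\mathcal S$ and $\dim\mathcal S$ in place of $\Omega$ and $d$.
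\end{remark}

We usually omit the time index. We write $X\lesssim Y$ for $X\le KY$, where $K$ may change from line to line. Unless stated otherwise, constants depend only on $J$ and the optimisation problem, and not on time, the schedule or the initial ensemble.

\section{Ensemble collapse and well-posedness}\label{sec:collapse}
The lemmas of this section hold as long as the solution is admissible, which by Proposition~\ref{prop:exist} is forever. Define
\[
\mu=1/\tau,\qquad P=C^{-1},\qquad V=\tr C,\qquad b^j=\mu\nabla B(u^j),\qquad \widehat A=(C^{u,G})^\top P .
\]
Since $\Omega$ is bounded, $V\lesssim1$. For vectors $v$ and scalars $c^j$, we will freely use
\begin{gather*}
\E\langle e^j,Pv\rangle^2=|v|_P^2,\qquad |\E\, c^je^j|_P^2\le\E(c^j)^2,\qquad |e^j|_P^2\le J,\qquad |e^j|^2\le JV,\\
|v|\le\sqrt V|v|_P,\qquad |v|_C\le\sqrt V|v|.
\end{gather*}
We measure the speed of the collapse by $\kappa=\frac12\frac{\dd}{\dd t}\log\det P$.

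\begin{lemma}[precision matrix]\label{lem:prec}
We have $\dot u^j=-Cf^j$ with $f^j=\widehat A^\top(G(u^j)-y)+R(u^j-u_{\rm pr})+b^j$, and
\begin{align}
\dot P&=2\widehat A^\top\widehat A+2R+\E\big[b^j(Pe^j)^\top+Pe^j(b^j)^\top\big],\label{eq:P}\\
\kappa&=\tr(\widehat AC\widehat A^\top)+\tr(RC)+\E\langle b^j,e^j\rangle.\label{eq:kappa}
\end{align}
For all $v,b\in\R^d$,
\begin{align}
|(\widehat A-DG(\bar u))v|&\lesssim V|v|_P,\label{eq:A}\\
|\langle v,\dot Pv\rangle|&\lesssim|v|^2+V^2|v|_P^2+|v|_P\max_j|\langle b^j-b,v\rangle|.\label{eq:Pv}
\end{align}
Moreover, $(\det P_t)^{1/d}\gtrsim1+t$.
\end{lemma}

\begin{proof}
The first claim follows from $C^{u,G}=C\widehat A^\top$. It gives $\dot P=-P\dot CP=\E[f^j(Pe^j)^\top+Pe^j(f^j)^\top]$, which is \eqref{eq:P}. The identity $\kappa=\frac12\tr(C\dot P)$ gives \eqref{eq:kappa}. Next,
\[
(\widehat A-DG(\bar u))v=\E\big[(G(u^j)-G(\bar u)-DG(\bar u)e^j)\langle e^j,Pv\rangle\big],
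\]
which implies \eqref{eq:A}. Since $\E e^j=0$, we may replace $b^j$ by $b^j-b$ in \eqref{eq:P}, and \eqref{eq:Pv} follows.

By convexity of $B$, all terms in \eqref{eq:kappa} are non-negative. Thus $\kappa\ge\tr(RC)\ge d\det(RC)^{1/d}$, that is, $\frac{\dd}{\dd t}(\det P)^{1/d}\ge2(\det R)^{1/d}$. Finally, $(\det P_0)^{1/d}\ge d/V_0\gtrsim1$.
\end{proof}

We next introduce an energy and its dissipation:
\[
\bar B=\E B(u^j),\qquad E=\E\Phi(u^j)+\mu\bar B,\qquad g^j=\nabla\Phi(u^j)+b^j,\qquad \D=\E|g^j|_C^2 .
\]

\begin{lemma}[energy dissipation]\label{lem:energy}
It holds that
\[
V\lesssim\kappa\lesssim\sqrt\D,\qquad |\dot u^j|_P\lesssim\sqrt\D,\qquad \dot E\le-\tfrac12\D+\dot\mu\bar B\le-\tfrac12\D .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:convex} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\tfrac56\tr(RC)+\E\langle b^j,e^j\rangle\le\E\langle g^j,e^j\rangle\le\sqrt{d\D}.
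\end{equation}
By \eqref{eq:A}, $\tr(\widehat AC\widehat A^\top)\lesssim V$. The first claim now follows from \eqref{eq:kappa}.

Write $\dot u^j=-Cg^j-\zeta^j$, where
\[
\zeta^j=\frac1J\sum_k\big\langle G(u^k)-G(u^j)-DG(u^j)(u^k-u^j),\,G(u^j)-y\big\rangle e^k .
\]
The quantity $|u^j-u^k|_R^2$ is at most $2J\tr(RC)$, and its average over $j,k$ is $2\tr(RC)$. Assumption~\ref{ass}(ii), \eqref{eq:CS} and $d<J$ therefore give
\[
\E|\zeta^j|_P^2\le\frac{4J\,(\tr RC)^2}{36J^2}\le\frac\D4 .
\]
This bounds $|\dot u^j|_P$. The last claim follows from $\dot E=-\D-\E\langle g^j,\zeta^j\rangle+\dot\mu\bar B$.
\end{proof}

The ensemble need not be small compared with its distance to the boundary, so we cannot in general expand the barrier around the mean. The next lemma replaces such an expansion. For each constraint, define
\[
\sigma_i=-h_i(\bar u),\qquad \nu_i^j=-\frac{\mu}{h_i(u^j)},\qquad \bar\nu_i=\E\nu_i^j,\qquad r_i=\Big(1-\frac{\mu}{\bar\nu_i\sigma_i}\Big)^{1/2}.
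\]
Then $b^j=\sum_i\nu_i^j\nabla h_i(u^j)$, and Jensen's inequality shows that $r_i\in[0,1)$. We abbreviate $\chi=\kappa+\sqrt{\mu\kappa}$.

\begin{lemma}[relative size of the ensemble]\label{lem:size}
For all $i,j$ and all $z$ in the convex hull of the particles,
\begin{gather}
r_i^2\bar\nu_i\sigma_i\le\kappa,\qquad r_i^2\le\tau\kappa,\qquad r_i\bar\nu_i\sigma_i\le\chi,\label{eq:size1}\\
|\nu_i^j-\bar\nu_i|\lesssim r_i\bar\nu_i,\qquad |\nabla h_i(\bar u)|_C\lesssim r_i\sigma_i,\qquad |\nabla h_i(z)-\nabla h_i(\bar u)|\lesssim r_i\sqrt{\sigma_i}.\label{eq:size2}
\end{gather}
\end{lemma}

\begin{proposition}[existence]\label{prop:exist}
For every schedule and every admissible initial ensemble, \eqref{eq:eki} has a unique global solution, which is admissible at all times.
\end{proposition}

Both proofs are given in Appendix~\ref{app}.

\section{Convergence analysis for slowly increasing penalties}\label{sec:conv}
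We compare $P$ with a metric modelled on the Hessian of $\tau\Phi+B$. To control its time derivative, we average the constraint gradients over a small ellipsoid.

Fix a smooth function $\varphi\ge0$ which vanishes on $[1/J,\infty)$ and satisfies $\int_{\R^d}\varphi(|z|^2)\,\dd z=1$. Define the probability density $\varrho(z)=\sqrt{\det P}\,\varphi(|z-\bar u|_P^2)$, and set
\[
a_i=\int\nabla h_i(z)\varrho(z)\,\dd z,\qquad \theta=\tau+\sum_i\frac1{\sigma_i},\qquad H=\theta I+\sum_i\frac{a_ia_i^\top}{\sigma_i^2},\qquad \alpha=\tr(H^{-1}P).
\]
The identity $z=\E[(1+\langle e^j,P(z-\bar u)\rangle)u^j]$ shows that $\varrho$ is supported in the convex hull of the particles. Hence \eqref{eq:size2} gives
\begin{equation}\label{eq:a}
|a_i-\nabla h_i(u^j)|\lesssim r_i\sqrt{\sigma_i}.
\end{equation}

\begin{lemma}[lower bound on the dissipation]\label{lem:kkt}
There are constants $\tau_*\ge2$ and $K_*$ such that $\alpha\D\ge\mu^2/(4J^3)$ whenever
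\begin{equation}\label{eq:subopt}
\tau\ge\tau_*\quad\text{and}\quad E-\Phi(u_*)>K_*\frac{\log\tau}{\tau}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\alpha\D<\mu^2/(4J^3)$. We show that each particle is an approximate KKT point. Fix $j$ and let $x=H^{-1}g^j$. Since $H^{-1}\preceq\alpha C$, we have $|x|_H^2\le J\alpha\D$, so $|x|_H\le\mu/(2J)$.

Put $c_i=\langle a_i,x\rangle/\sigma_i^2$. By convexity, $-h_i(u^j)\le J\sigma_i$, and so
\[
|c_i|\le\frac{\mu}{2J\sigma_i}\le\frac{\nu_i^j}2 .
\]
Thus $\lambda_i=\nu_i^j-c_i$ lies in $[\frac12\nu_i^j,\frac32\nu_i^j]$. The equation $g^j=Hx$ reads
\[
q:=\nabla\Phi(u^j)+\sum_i\lambda_i\nabla h_i(u^j)=\theta x+\sum_ic_i\big(a_i-\nabla h_i(u^j)\big).
\]
By \eqref{eq:a}, $|q|^2\lesssim\mu^2\theta\lesssim\mu(1+\sum_i\lambda_i)$. The function $\Phi+\sum_i\lambda_ih_i$ is strongly convex on $\Omega$, and $\lambda_ih_i(u^j)\ge-\frac32\mu$. Hence there is a constant $K_1$ such that
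\[
\Phi(z)+\sum_i\lambda_ih_i(z)\ge\Phi(u^j)-K_1\mu\Big(1+\sum_i\lambda_i\Big)\qquad\text{for all }z\in\Omega .
\]
If $\tau$ is large, the segment from $u_*$ to a fixed point of $\Omega^\circ$ contains a point $z$ with $\max_ih_i(z)\le-(K_1+1)\mu$ and $|z-u_*|\lesssim\mu$. Inserting it gives
\[
\Phi(u^j)-\Phi(u_*)+\mu\sum_i\lambda_i\lesssim\mu .
\]
Consequently $\Phi(u^j)-\Phi(u_*)\lesssim\mu$ and $\nu_i^j\lesssim1$, and the latter implies $B(u^j)\lesssim\log\tau$. Averaging over $j$ shows that \eqref{eq:subopt} fails if $\tau_*$ and $K_*$ are large.
\end{proof}

\begin{lemma}[growth of the mismatch]\label{lem:alpha}
It holds that $\dot\alpha/\alpha\lesssim\chi\alpha^{-1/2}+V^2+\sqrt{\tau\kappa\D}$.
\end{lemma}

\begin{proof}
We apply \eqref{eq:Pv} with $b=\sum_i\bar\nu_ia_i$, for which
\[
b^j-b=\sum_i(\nu_i^j-\bar\nu_i)a_i+\sum_i\nu_i^j\big(\nabla h_i(u^j)-a_i\big).
\]
We have $|\langle a_i,v\rangle|\le\sigma_i|v|_H$ and $|v|\le\sqrt{\sigma_i}|v|_H$. Lemma~\ref{lem:size} and \eqref{eq:a} thus give $|\langle b^j-b,v\rangle|\lesssim\chi|v|_H$. Also $|v|^2\le\sqrt{\mu V}|v|_P|v|_H\lesssim\chi|v|_P|v|_H$. Summing \eqref{eq:Pv} over an $H$-orthonormal basis yields
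\[
\tr(H^{-1}\dot P)\lesssim\chi\sqrt\alpha+V^2\alpha .
\]

We turn to $\dot H$. By Lemma~\ref{lem:energy}, the quantities $\kappa$, $|\dot{\bar u}|_P$ and $\|C^{1/2}\dot PC^{1/2}\|=\|P^{1/2}\dot CP^{1/2}\|$ are all $\lesssim\sqrt\D$. Differentiating $\varrho$ therefore gives $\int|\partial_t\varrho|\,\dd z\lesssim\sqrt\D$. Since $\int\partial_t\varrho\,\dd z=0$, \eqref{eq:size2} implies
\[
|\dot a_i|=\Big|\int\big(\nabla h_i(z)-\nabla h_i(\bar u)\big)\partial_t\varrho\,\dd z\Big|\lesssim r_i\sqrt{\sigma_i\D},\qquad
|\dot\sigma_i|\le|\nabla h_i(\bar u)|_C|\dot{\bar u}|_P\lesssim r_i\sigma_i\sqrt\D .
\]
Together with $\dot\tau\ge0$, this gives
\[
-\langle v,\dot Hv\rangle\lesssim\sum_ir_i\sqrt\D\,|v|_H^2\lesssim\sqrt{\tau\kappa\D}\,|v|_H^2 .
\]
Hence $-\tr(H^{-1}\dot HH^{-1}P)\lesssim\sqrt{\tau\kappa\D}\,\alpha$, which completes the proof.
\end{proof}

\begin{theorem}[main convergence]\label{thm:conv}
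Let Assumption~\ref{ass} hold, and let the initial ensemble be admissible.
\begin{enumerate}
\item[(i)] If $\tau_t\to\infty$ and $\Theta_\infty=\infty$, then $u_t^j\to u_*$ for all $j$.
\item[(ii)] There is a constant $K_0$, depending on the initial ensemble but not on $\tau$, such that for every constant schedule $\tau\ge\tau_*$,
\[
\E\Phi(u_t^j)-\Phi(u_*)\le K_*\frac{\log\tau}\tau\qquad\text{for all }t\ge e^{K_0\tau}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Psi=\log\alpha-\frac1{2d}\log\det P$. We have $\alpha\ge(\det P)^{1/d}/\|H\|$. Moreover, $\|H\|\lesssim\tau e^{2\bar B}$, because $0\le\log(1/\sigma_i)\le B(\bar u)\le\bar B$. By the last claim of Lemma~\ref{lem:prec}, there is a constant $K_2$ with
\begin{equation}\label{eq:Xi}
\Xi:=\Psi-\tfrac12\log(1+t)+\log\tau+K_2\ge-2\bar B .
\end{equation}

Suppose that \eqref{eq:subopt} holds at time $t$. Then $\alpha^{-1/2}\lesssim\tau\sqrt\D$ by Lemma~\ref{lem:kkt}. Using $V\lesssim\kappa\lesssim\sqrt\D$ in Lemma~\ref{lem:alpha}, followed by Young's inequality, we get
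\[
\dot\Psi\le K\big(\tau\D+\sqrt{\tau\kappa\D}\big)-\frac\kappa d\le K_3\tau\D
\]
for a constant $K_3\ge1$. Define the Lyapunov function
\[
\Lambda=2K_3E+\mu(\Xi+1),
\]
which is non-negative by \eqref{eq:Xi}. Since $\mu\dot\tau/\tau=-\dot\mu$, Lemma~\ref{lem:energy} and \eqref{eq:Xi} give
\[
\dot\Lambda\le\dot\mu\,(2K_3\bar B+\Xi)-\frac{\mu}{2(1+t)}\le-\frac12\dot\Theta .
\]
Thus \eqref{eq:subopt} can hold throughout $[t_0,t_1]$ only if $\Theta_{t_1}-\Theta_{t_0}\le2\Lambda_{t_0}$.

In case (i), it follows that $E_t-\Phi(u_*)\le K_*\log\tau_t/\tau_t$ at arbitrarily large times. As $E$ is non-increasing and $E\ge\E\Phi(u^j)\ge\Phi(u_*)$, we get $\Phi(u_t^j)\to\Phi(u_*)$ for each $j$. Strong convexity gives $u_t^j\to u_*$.

In case (ii), $\tau\alpha_0\le\tr P_0$, so $\Lambda_0$ is bounded uniformly in $\tau$. Since $\Theta_t=\log(1+t)/\tau$, condition \eqref{eq:subopt} fails at some time $t\le e^{K_0\tau}$. Monotonicity of $E$ finishes the proof.
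\end{proof}

\section{Stalling on a curved boundary}\label{sec:stall}
From now on, $d\ge2$ and there is a single quadratic constraint which defines an ellipsoid. The norm bound in the first experiment of \cite{HW} is of this type. By Remark~\ref{rem:sub}, we may take
\[
h(u)=\tfrac12(|u|^2-1),
\]
and we drop the index $i$. A point $p\in\partial\Omega$ is \emph{non-critical} if $\nabla\Phi(p)$ is not a multiple of $p$. Such a point differs from $u_*$, and such points exist unless $\Phi$ is constant on the sphere. Constants may now depend on $p$.

Since $\nabla h(u)=u$, Lemmas~\ref{lem:energy} and~\ref{lem:size} give
\begin{equation}\label{eq:ball}
|e^j|\lesssim r\sqrt\sigma,\qquad (1+\bar\nu)V\lesssim\kappa,\qquad \bar\nu|\bar u|_C\lesssim\chi .
\end{equation}
We will apply \eqref{eq:Pv} with $b=\bar\nu\bar u$, for which
\begin{equation}\label{eq:b}
b^j-b=(\nu^j-\bar\nu)\bar u+\nu^je^j .
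\end{equation}

\subsection{Flat ensembles}
Let $N=I-\bar u\bar u^\top$, $T=\tr P$ and $U=\tr(NP)$. Our Lyapunov function is
\[
\cL=U^{d/2}(\det P)^{-1/2}.
\]
It is unchanged if $P$ is multiplied by a positive scalar. It is small only if the ensemble is close to the sphere and flattened in the normal direction. We also use
\[
\delta=(U/T)^{1/2},\qquad \omega=U^{-1/2},\qquad w=(\det C)^{1/(2d+2)},\qquad \Pi=P/T .
\]
The next lemma shows that the orientation $\Pi$ of a flat ensemble determines its position, and that the orientation can only change through collapse.

\begin{lemma}[cost of turning]\label{lem:turn}
It holds that
\begin{gather}
\omega\le\sqrt V\le\sqrt{2\sigma}\le\delta\le\cL\lesssim\delta\,(UV)^{(d-1)/2},\qquad \omega\le w\le\cL,\label{eq:chain}\\
\|\Pi-\bar u\bar u^\top\|_F\le\sqrt2\,\delta,\qquad \|\dot\Pi\|_F\lesssim\kappa\delta.\label{eq:turn}
\end{gather}
\end{lemma}

\begin{proof}
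Let $\pi_1\ge\dots\ge\pi_d\ge1/V$ be the eigenvalues of $P$. Then
\[
U=T-|\bar u|_P^2\ge\pi_2+\dots+\pi_d\ge1/V .
\]
Moreover, $V=\E|u^j|^2-|\bar u|^2\le2\sigma$, and $N\succeq2\sigma I$ gives $2\sigma\le\delta^2$. The two bounds on $\cL$ follow from $TV^{1-d}/d\le\det P\le TU^{d-1}$. The bounds on $w$ follow from $w^{2d+2}=\omega^{2d}\cL^2$. This proves \eqref{eq:chain}. Next,
\[
\|\Pi-\bar u\bar u^\top\|_F^2=\tr\Pi^2-2(1-\delta^2)+|\bar u|^4\le2\delta^2 .
\]

By \eqref{eq:b}, \eqref{eq:ball} and Lemma~\ref{lem:size}, $|b^j-b|_C\lesssim r^2\bar\nu\sigma+\bar\nu V\lesssim\kappa$. Hence \eqref{eq:Pv} shows that $M=C^{1/2}\dot PC^{1/2}$ satisfies $\|M\|\lesssim\kappa$. With $X=\Pi^{1/2}$,
\[
\dot\Pi=XMX-\tr(XMX)\,X^2 .
\]
The right-hand side vanishes if $X$ is replaced by an orthogonal projection of rank one. Since $\pi_2+\dots+\pi_d\le\delta^2T$, the projection onto a leading eigenvector of $P$ is within distance $\delta$ of $X$ in operator norm. This gives the bound on $\dot\Pi$.
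\end{proof}

\begin{lemma}[flatness persists]\label{lem:flat}
Let $p$ be non-critical. There is $\gamma_0\in(0,\frac14]$ such that, whenever $\cL\le\gamma_0$ and $|\bar u-p|\le\gamma_0$,
\[
\dot\cL+\tfrac12\kappa\cL\lesssim\omega\chi+\delta\omega^2\qquad\text{and}\qquad\omega^2\lesssim\D+\mu\kappa .
\]
\end{lemma}

\begin{proof}
Let $v$ be a column of $N^{1/2}$. Then $|v|\le1$ and $|\langle\bar u,v\rangle|\le|\bar u|_N\le\sqrt{2\sigma}$. By \eqref{eq:b}, \eqref{eq:ball} and Lemma~\ref{lem:size},
\[
|\langle b^j-b,v\rangle|\lesssim r\bar\nu\sqrt\sigma\le\sqrt{\kappa\bar\nu}.
\]
Summing \eqref{eq:Pv} over the columns gives $\tr(N\dot P)\lesssim1+V^2U+\sqrt{\kappa\bar\nu U}$. By Lemma~\ref{lem:prec},
\[
\tr(\dot NP)=2\langle\bar u,\E f^j\rangle\lesssim1+\bar\nu+V\sqrt T .
\]
From \eqref{eq:chain} we get $V\sqrt T\le\sqrt{VU}\lesssim\sqrt{\kappa U}$ and $V^2\lesssim\gamma_0^2\kappa$. Altogether,
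\[
\dot U/U\lesssim(1+\bar\nu)\omega^2+\omega\sqrt{\kappa(1+\bar\nu)}+\gamma_0^2\kappa .
\]
For small $\gamma_0$, Young's inequality yields
\[
\frac{\dot\cL}{\cL}=-\kappa+\frac d2\,\frac{\dot U}U\le-\frac34\kappa+K(1+\bar\nu)\omega^2 .
\]
By \eqref{eq:ball}, $(1+\bar\nu)\omega^2\lesssim\kappa/(UV)$. If $UV$ exceeds a sufficiently large constant, we conclude that $\dot\cL+\frac12\kappa\cL\le0$. Otherwise $\cL\lesssim\delta$ by \eqref{eq:chain}, and
\[
\dot\cL+\tfrac12\kappa\cL\lesssim(1+\bar\nu)\omega^2\delta=\delta\omega^2+\omega\bar\nu T^{-1/2}.
\]
Since $C\succeq I/T$ and $|\bar u|\ge\frac34$, we have $\bar\nu T^{-1/2}\lesssim\bar\nu|\bar u|_C\lesssim\chi$. This proves the first claim.

For the second, let $F=\nabla\Phi(\bar u)$. As $p$ is non-critical, $|F|_N\gtrsim1$ for small $\gamma_0$. From
\[
|F|_N^2\le|F|_C|NF|_P\le|F|_C\sqrt U\,|F|_N
\]
we obtain $\omega\lesssim|F|_C$. Now
\[
F=\E g^j-\bar\nu\bar u-\E\big[\nabla\Phi(u^j)-F+\nu^je^j\big],
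\]
so $|F|_C\lesssim\sqrt\D+\chi+(1+\bar\nu)V\lesssim\sqrt\D+\sqrt{\mu\kappa}$.
\end{proof}

\subsection{The speed limit}
\begin{proposition}[speed limit]\label{prop:speed}
Let $p$ be non-critical. There are constants $c_p,K_p>0$ with the following property. For any schedule and any admissible initial ensemble, set
\[
\Delta_t=|\bar u_0-p|+\cL_0+\frac{\bar B_0}{\tau_0}+\Theta_t .
\]
If $\Delta_t\le c_p$, then $\max_j|u_t^j-p|\le K_p\Delta_t$. If $\Delta_\infty\le c_p$, then moreover all particles converge to a common point of $\partial\Omega$.
\end{proposition}

\begin{proof}
Let $\gamma\le\gamma_0$ be a constant to be chosen. Until it is chosen, no other constant depends on it. We work up to the first time at which $\cL$ or $|\bar u-p|$ reaches $\gamma$. Define
\[
Y_t=\cL_0+\cL_t+\int_0^t\kappa\cL\,\dd s .
\]

\emph{Displacement and dissipation.} For $x,x'$ within distance $\frac14$ of $p$,
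\[
\|xx^\top-x'x'^\top\|_F^2\ge\tfrac12|x+x'|^2|x-x'|^2\ge|x-x'|^2 .
\]
Thus Lemma~\ref{lem:turn} gives $|\bar u_t-\bar u_0|+|e_0^j|+|e_t^j|\lesssim Y_t$. By Lemma~\ref{lem:energy} and the Lipschitz continuity of $\Phi$ on $\Omega$,
\begin{equation}\label{eq:diss}
\int_0^t\D\,\dd s\le2(E_0-E_t)\lesssim\mu_0\bar B_0+Y_t .
\end{equation}

\emph{Splitting of time.} Let $\mathcal T=\{s:w_s\ge w_0(1+s)^{-2}\}$. By Lemma~\ref{lem:flat} and \eqref{eq:chain},
\[
\dot\cL+\tfrac12\kappa\cL\lesssim\kappa w+\omega\sqrt{\mu\kappa}+\gamma\omega^2 .
\]
On $\mathcal T$ we use $\omega\sqrt{\mu\kappa}\le\gamma\omega^2+\mu\kappa/\gamma$ and $\omega^2\lesssim\D+\mu\kappa$. Outside $\mathcal T$ we use $\omega\le w\le1$ and $\sqrt{\mu\kappa}\le1+\kappa$. In both cases,
\begin{equation}\label{eq:L}
\dot\cL+\tfrac12\kappa\cL\lesssim\kappa w+\frac{w_0}{(1+t)^2}+\gamma\D+\frac{\mu\kappa}\gamma\mathbf 1_{\mathcal T}.
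\end{equation}
Since $\dot w=-\kappa w/(d+1)$, the first two terms on the right have integral $\lesssim w_0\le\cL_0$. For the last one, let $t'=\max(\mathcal T\cap[0,t])$. Then
\[
\int_0^t\kappa\mathbf 1_{\mathcal T}\,\dd s\le(d+1)\log\frac{w_0}{w_{t'}}\le2(d+1)\log(1+t).
\]
This holds for every $t$, and $\mu$ is positive and non-increasing. Integration by parts therefore gives $\int_0^t\mu\kappa\mathbf 1_{\mathcal T}\,\dd s\le2(d+1)\Theta_t$.

\emph{Closing the estimate.} Integrating \eqref{eq:L} and inserting \eqref{eq:diss}, we obtain
\[
Y_t\lesssim\cL_0+\gamma(\mu_0\bar B_0+Y_t)+\Theta_t/\gamma .
\]
Fix $\gamma$ so small that the term $\gamma Y_t$ can be absorbed. Then $Y_t+\max_j|u_t^j-p|\le K_p\Delta_t$ for some $K_p\ge1$. Set $c_p=\gamma/(2K_p)$. While $\Delta_t\le c_p$, neither $\cL$ nor $|\bar u-p|$ can reach $\gamma$. This proves the first claim.

If $\Delta_\infty\le c_p$, the right-hand side of \eqref{eq:L} is integrable on $[0,\infty)$, so $\cL$ converges. Its limit is zero, because $\int_0^\infty\kappa\cL<\infty$, whereas $\int_0^\infty\kappa=\infty$ by Lemma~\ref{lem:prec}. By \eqref{eq:turn}, $\Pi$ converges, and hence so do $\bar u\bar u^\top$ and $\bar u$. Finally, $V\to0$ and $\sigma\to0$ by \eqref{eq:chain}.
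\end{proof}

The proposition can be applied from any time $t_0$ on, with the shifted schedule $\tau_{t_0+\cdot}$. If $\Theta_\infty<\infty$, then $\tau_t\to\infty$, and dominated convergence gives
\begin{equation}\label{eq:tail}
\Theta^{(t_0)}:=\int_0^\infty\frac{\dd s}{(1+s)\tau_{t_0+s}}\longrightarrow0\qquad(t_0\to\infty).
\end{equation}

\begin{theorem}[stalling]\label{thm:stall}
Let $p\in\partial\Omega$ be non-critical and let $\eta>0$.
\begin{enumerate}
\item[(i)] If $\Theta_\infty<\infty$, there is a non-empty open set of admissible initial ensembles for which all particles stay within distance $\eta$ of $p$ forever and converge to a common point of $\partial\Omega$.
\item[(ii)] There are $c>0$ and a non-empty open set of admissible initial ensembles such that, for each of them and every sufficiently large constant $\tau$, all particles stay within distance $\eta$ of $p$ for $0\le t\le e^{c\tau}$.
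\end{enumerate}
\end{theorem}

\begin{proof}
For $a\in(0,1)$, let $z=\sqrt{1-a^2}\,p$. As $J>d$, there are vectors $v^j$ with mean zero and covariance $I-zz^\top$. The ensemble $u_0^j=z+\varepsilon v^j$ is admissible for small $\varepsilon$. It has $U_0=d/\varepsilon^2$ and $\det C_0=\varepsilon^{2d}a^2$, so
\[
\cL_0=d^{d/2}a,\qquad|\bar u_0-p|\le a .
\]

(i) Choose $t_0$ with $B(z)/\tau_{t_0}+\Theta^{(t_0)}\le a$. While the particles remain in a compact subset of $\Omega^\circ$, their velocities are $O(V)$. Hence $u_t^j=z+\varepsilon v^j+O(\varepsilon^2)$ on $[0,t_0]$ as $\varepsilon\to0$. For small $\varepsilon$, the solution restarted at $t_0$ therefore has $\Delta_\infty<(d^{d/2}+3)a$, and the particles are within distance $2a$ of $p$ before $t_0$. By continuous dependence, the same holds for all nearby initial ensembles. It remains to take $a$ small and apply Proposition~\ref{prop:speed}.

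(ii) Let $3c=\min\{c_p,\eta/K_p\}$. The set of admissible ensembles with $|\bar u_0-p|+\cL_0<c$ is open, and it is non-empty by the construction above. For $t\le e^{c\tau}$ and large $\tau$, we have $\Delta_t\le2c+(\bar B_0+\log2)/\tau\le3c$. Proposition~\ref{prop:speed} gives the claim.
\end{proof}

Taking $\eta<|p-u_*|$ and recalling Theorem~\ref{thm:conv}, we obtain the answer to our question.

\begin{corollary}[sharp threshold]
Let $J>d\ge2$, and let $\tau$ be a schedule with $\tau_t\to\infty$. The particles converge to $u_*$ for every problem satisfying Assumption~\ref{ass} and every admissible initial ensemble if and only if
\[
\int_1^\infty\frac{\dd t}{t\,\tau_t}=\infty .
\]
In particular, for $\beta>0$ the schedule $(\log(e+t))^\beta$ has this property exactly when $\beta\le1$, and the schedule $(1+t)^\beta$ never has it.
\end{corollary}

\section{Concentrated initial ensembles}\label{sec:impact}
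\subsection{Stalling at the first contact}
The ensembles of Theorem~\ref{thm:stall} are flat from the start. We now show that the dynamics produces such ensembles by itself. Let $z\in\Omega^\circ$, let $v^1,\dots,v^J$ have mean zero and any covariance $\Sigma\succ0$, and put $u_0^j=z+\varepsilon v^j$. In the time $s=\varepsilon^2t$, the unconstrained EKI is described as $\varepsilon\to0$ by
\begin{equation}\label{eq:free}
x'=-Q^{-1}\nabla\Phi(x),\qquad Q'=2\big(DG(x)^\top DG(x)+R\big),\qquad x(0)=z,\quad Q(0)=\Sigma^{-1}.
\end{equation}

\begin{theorem}[first contact]\label{thm:impact}
Let $\Theta_\infty<\infty$ and $\tau_t=o(\sqrt t)$. Suppose that $x$ first meets $\partial\Omega$ at time $s_*$, that $p=x(s_*)$ is non-critical, and that $\langle p,x'(s_*)\rangle>0$. Then, for small $\varepsilon$, all particles of \eqref{eq:eki} converge to a common point $u_\infty^\varepsilon\in\partial\Omega$, and $u^\varepsilon_\infty\to p$ as $\varepsilon\to0$.
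\end{theorem}

\begin{proof}
We consider $s\in[0,s_*+1]$. On this interval, $\varepsilon\tau\to0$ uniformly and $\int\mu\,\dd s\to0$. Put $Q_\varepsilon=\varepsilon^2P$ and $Q_*=Q(s_*)$. Fix $\ell>0$ and a compact set $\mathcal K$ of positive definite matrices which is a neighbourhood of
\[
\{Q(s):s\le s_*\}\cup\{Q_*+app^\top:0\le a\le\ell\}.
\]
The $O(\cdot)$ terms below may depend on $z$ and $\mathcal K$, and $o(1)$ refers to $\varepsilon\to0$.

\emph{Reduced equations.} As long as $Q_\varepsilon\in\mathcal K$, we have $e^j=O(\varepsilon)$, $Pe^j=O(1/\varepsilon)$ and, by \eqref{eq:A}, $\widehat A=DG(\bar u)+O(\varepsilon)$. Thus
\[
(u^j)'=-Q_\varepsilon^{-1}\big(\nabla\Phi(\bar u)+\nu^ju^j\big)+O(\varepsilon).
\]
If $\nu^j$ exceeds a large constant, then $|u^j|^2\ge\frac12$ and $\langle u^j,(u^j)'\rangle<0$. As $\mu$ is non-increasing, $\nu^j$ then decreases. Hence $\nu^j=O(1)$, and so $\varepsilon/\sigma=O(\varepsilon\tau)=o(1)$. This justifies the Taylor expansion
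\[
b^j=\frac\mu\sigma\bar u+\frac\mu{\sigma^2}\big(\bar u\bar u^\top+\sigma I\big)e^j+O\Big(\frac{\mu\varepsilon^2}{\sigma^3}\Big).
\]
Inserting it into Lemma~\ref{lem:prec} gives
\begin{equation}\label{eq:red}
\begin{aligned}
\bar u'&=-Q_\varepsilon^{-1}\nabla\Phi(\bar u)+O(\varepsilon+\mu/\sigma),\\
Q_\varepsilon'&=2\big(DG(\bar u)^\top DG(\bar u)+R\big)+\frac{2\mu}{\sigma^2}\big(\bar u\bar u^\top+o(1)\big)+O(\varepsilon+\mu/\sigma).
\end{aligned}
\end{equation}
By Gronwall's lemma, $(\bar u,Q_\varepsilon)\to(x,Q)$ locally uniformly on $[0,s_*)$. We can therefore choose $s_\varepsilon\to s_*$ such that $Q_\varepsilon\in\mathcal K$ on $[0,s_\varepsilon]$ and $(\bar u,Q_\varepsilon)(s_\varepsilon)\to(p,Q_*)$.

\emph{Flattening.} Let $Z(s)=\int_{s_\varepsilon}^s2\mu/\sigma^2$, and let $\eta>0$ be small. Consider times $s\in[s_\varepsilon,s_\varepsilon+\eta]$ with $Z(s)\le\ell$. The Cauchy--Schwarz inequality gives $\int_{s_\varepsilon}^s\mu/\sigma\le(\ell\int\mu)^{1/2}=o(1)$. By \eqref{eq:red},
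\[
\bar u(s)=p+O(\eta)+o(1),\qquad Q_\varepsilon(s)=Q_*+Z(s)pp^\top+O(\eta)+o(1).
\]
In particular, $Q_\varepsilon$ does not leave $\mathcal K$ during these times. For $0\le a\le\ell$, the Sherman--Morrison formula gives
\[
-\big\langle p,(Q_*+app^\top)^{-1}\nabla\Phi(p)\big\rangle=\frac{\langle p,x'(s_*)\rangle}{1+a\langle p,Q_*^{-1}p\rangle}\ge c_\ell>0 .
\]
If $Z(s_\varepsilon+\eta)\le\ell$, we would get
\[
\langle p,\bar u(s_\varepsilon+\eta)\rangle\ge1+c_\ell\eta-O(\eta^2)-o(1),
\]
which contradicts feasibility for small $\eta$ and $\varepsilon$. Since $\eta$ is arbitrarily small, $Z$ reaches $\ell$ at a time $s_\varepsilon+o(1)$.

\emph{Trapping.} At that time, $\bar u\to p$ and $Q_\varepsilon\to Q_*+\ell pp^\top$, so
\[
\cL\to L(\ell):=\big(\tr[(I-pp^\top)Q_*]\big)^{d/2}\det(Q_*+\ell pp^\top)^{-1/2}.
\]
Also $\mu\bar B\to0$, because $\nu^j=O(1)$. We restart the solution at that time. Note that $L(\ell)\to0$ as $\ell\to\infty$. For large $\ell$, Proposition~\ref{prop:speed} and \eqref{eq:tail} show that $u_\infty^\varepsilon$ exists for small $\varepsilon$, and that $\limsup_{\varepsilon\to0}|u_\infty^\varepsilon-p|\le K_pL(\ell)$. Letting $\ell\to\infty$ finishes the proof.
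\end{proof}

\subsection{Example: projection onto a ball}
Let $G(u)=u$, $R=\Sigma=I$, $u_{\rm pr}=0$ and $|y|>2$. The task is to project $y/2$ onto the unit ball, so $u_*=y/|y|$. The solution of \eqref{eq:free} is
\[
Q(s)=(1+4s)I,\qquad x(s)=\frac y2+\frac{z-y/2}{\sqrt{1+4s}}.
\]
It follows the segment from $z$ to $y/2$ and crosses the sphere transversally at a point $p$. This point is non-critical unless $z$ lies on the line $\R y$.

Hence the following holds for almost every $z\in\Omega^\circ$ and all sufficiently small $\varepsilon$. With $\tau_t=\log(e+t)$, the particles converge to $u_*$. With $\tau_t=(\log(e+t))^2$, the same initial ensemble converges to a non-optimal point close to $p$.

\section{Conclusion}\label{sec:concl}
Applying the preconditioned $\log$-barrier to every particle keeps the ensemble feasible, but it also lets the barrier act on the covariance. Progress along a curved boundary is then measured by $\int\dd t/(t\tau_t)$. Divergence of this integral is necessary and sufficient for guaranteed convergence, and a large constant penalty parameter can cost exponential time.

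Our lower bounds are proved for ellipsoids and use their curvature. The critical growth for box constraints remains open. So do the best constant in the exponent, the behaviour at first contact for faster schedules, and the effect of covariance inflation.

\appendix
\section{Appendix}\label{app}
\subsection{Proof of the size estimates}
\begin{proof}[Proof of Lemma~\ref{lem:size}]
Fix a constraint and drop its index. Let $s^j=-h(u^j)$ and $\bar s=\E s^j$. Jensen's inequality gives $\bar s\le\sigma$ and $\bar\nu\bar s\ge\mu$. By convexity, $\langle\nabla h(u^j),e^j\rangle\ge\sigma-s^j$, so
\[
\E\big[\nu^j\langle\nabla h(u^j),e^j\rangle\big]\ge\bar\nu\sigma-\mu=r^2\bar\nu\sigma\ge0 .
\]
The left-hand sides sum over the constraints to $\E\langle b^j,e^j\rangle\le\kappa$. Hence $r^2\bar\nu\sigma\le\kappa$ and $\mu\le\bar\nu\sigma\le\kappa+\mu$. These imply \eqref{eq:size1}.

The numbers $\bar s/\sigma$ and $\mu/(\bar\nu\bar s)$ lie in $(0,1]$ and have product $1-r^2$. Each is therefore at least $1-r^2$, that is,
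\[
\sigma-\bar s\le r^2\sigma,\qquad\bar\nu\bar s-\mu\le r^2\bar\nu\bar s .
\]
With $\rho=1-\min_js^j/\max_js^j$,
\[
\bar\nu\bar s-\mu=\frac{\mu}{2J^2}\sum_{j,k}\frac{(s^j-s^k)^2}{s^js^k}\ge\frac{\rho^2}{J^2}\,\frac{\mu\max_js^j}{\min_js^j}\ge\frac{\rho^2}{J^2}\,\bar\nu\bar s .
\]
Thus $\rho\le Jr$, and so $|\nu^j-\bar\nu|\le J^2r\bar\nu$ and $|s^j-\bar s|\le J^2r\sigma$.

The function $\psi(z)=h(z)-h(\bar u)-\langle\nabla h(\bar u),z-\bar u\rangle$ is convex and non-negative, and $\E\psi(u^j)=\sigma-\bar s$. Hence $\psi\le Jr^2\sigma$ on the convex hull of the particles. It follows that
\[
|\langle\nabla h(\bar u),e^j\rangle|=|\sigma-s^j-\psi(u^j)|\lesssim r\sigma,
\]
which bounds $|\nabla h(\bar u)|_C$.

Finally, let $L\ge2\max_\Omega|\nabla h|$ be a positive Lipschitz constant of $\nabla h$ on the closed $1$-neighbourhood of $\Omega$. For $z\in\Omega$, the descent inequality gives
\[
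0\le\psi\big(z-\nabla\psi(z)/L\big)\le\psi(z)-\frac{|\nabla\psi(z)|^2}{2L}.
\]
Hence $|\nabla h(z)-\nabla h(\bar u)|^2\le2LJr^2\sigma$ on the convex hull.
\end{proof}

\subsection{Proof of feasibility and global existence}
\begin{proof}[Proof of Proposition~\ref{prop:exist}]
The right-hand side of \eqref{eq:eki} is locally Lipschitz on the open set of admissible ensembles, so there is a unique maximal solution in this set. Lemma~\ref{lem:energy} gives
\[
\bar B_t\le\tau_tE_0,\qquad \log\frac{\det C_0}{\det C_t}=2\int_0^t\kappa\,\dd s\lesssim\int_0^t\sqrt\D\,\dd s\le\sqrt{2tE_0}.
\]
On bounded time intervals, the particles therefore stay in a compact subset of $\Omega^\circ$, and $\det C$ stays bounded away from zero. The solution thus remains in a compact set of admissible ensembles on such intervals, and it is global.
\end{proof}

\end{document}
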